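# JOINT VARIABLE SCREENING FOR SURVIVAL DATA WITH HIDDEN GAUSSIAN FACTORS OF ARBITRARY STRENGTH

Claude

*Autonomous unpublished manuscript*

*Abstract:* Joint screening is needed when covariates are strongly correlated, yet its guarantees usually require a well-conditioned covariance matrix. We study $p$ Gaussian covariates driven by $h$ hidden factors, with arbitrary unknown loadings and idiosyncratic variances. The only spectral assumption is a known lower bound on the eigenvalues of the idiosyncratic correlation matrix. The survival time follows a single-index model with $s$ active covariates, and censoring is independent of the covariates. We give a polynomial-time procedure that needs of order $\{s+h+\min(s,h)^2\}\log p$ observations. It estimates the coefficients, up to scale, at the rate $(s\log p+h)/n$. It also recovers the active set exactly when every active effect, measured in units of the idiosyncratic standard deviation, exceeds a multiple of $\sqrt{\log p/n}$. For uncensored linear regression with such factors, the best previous bound was $(s^2+h)\log p/n$. We also prove that statistical query procedures with polynomially many queries need a sample parameter of order $\min(s,h)^2$ merely to discard half of the covariates.

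*Key words and phrases:* Computational lower bound, factor model, semidefinite programming, sure screening, survival data, ultrahigh-dimensional covariates.

## 1. Introduction

Gene expression measurements share hidden sources of variation, such as cell composition, batch, and pathway activity. Some of these sources touch every gene, while others affect only a few genes and make them almost collinear. When such measurements are related to a censored survival time, the effect of a gene may become visible only after adjusting for other genes. A screening method has to find that adjustment from a small sample.

Write $T$ for the survival time, $C$ for the censoring time, and $\boldsymbol X\in\mathbb R^p$ for the covariates. We observe independent copies of $(V,\Delta,\boldsymbol X)$, where $V=T\wedge C$ and $\Delta=I(T\le C)$. Suppose that
$$T=g(\boldsymbol\beta_\star^{\mathsf T}\boldsymbol X,\varepsilon),\tag{1.1}$$
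with $g$ and the law of $\varepsilon$ unknown. The accelerated failure time (AFT), proportional hazards, and proportional odds models all have this form. The target is
$$\mathcal M_\star=\{j:\beta_{\star j}\ne0\},\qquad s=|\mathcal M_\star|.\tag{1.2}$$

Marginal methods (Fan and Lv, 2008; Gorst-Rasmussen and Scheike, 2013; Song et al., 2014) require each active covariate to be marginally associated with the outcome. To avoid this requirement, Fang and Xu (2020) applied the least squares projection of Wang and Leng (2016) to an inverse-probability-weighted response. Their analysis assumes that the condition number of $\Sigma=\mathrm{Cov}(\boldsymbol X)$ is $O(n^\tau)$, with $\tau<1/5$. This excludes the equicorrelated designs in two of their three simulation scenarios, whose condition numbers are of order $p$.

Those designs are the simplest cases of the factor model
$$\boldsymbol X=\Lambda\boldsymbol F+D\boldsymbol U,\qquad \boldsymbol F\in\mathbb R^h,\quad D=\mathrm{diag}(\sigma_1,\dots,\sigma_p).\tag{1.3}$$
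Factor-adjusted methods (Kneip and Sarda, 2011; Wang, 2012; Fan, Ke, and Wang, 2020) work under conditions that let principal components estimate the factors. Consider instead $X_1=F+\delta U_1$ and $X_2=F+\delta U_2$, with all other covariates independent, and the index $(X_1-X_2)/\delta$. Each active covariate has correlation $O(\delta)$ with the index. The factor loads on only two covariates, so principal components miss it when $p\gg n$.

The closest result for arbitrary $\Lambda$ and $D$ is that of Kelner et al. (2024), for uncensored linear regression. Their rescaled lasso needs $n\gtrsim(s^2+h)\log p$ and has prediction error of order $(s^2+h)\log p/n$. They also gave evidence that efficient procedures cannot avoid a sample size of order $s^2$, as did Buhai, Ding, and Tiegel (2024). However, the hard instances have about $s$ factors. This leaves open the cost of fewer factors, and whether the error rate itself must be quadratic in $s$.

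We answer both questions for Gaussian covariates and independent censoring, under the eigenvalue bound on $\boldsymbol U$ in Assumption A1. Factors involving the noise level are omitted in the following comparison.

| | Kelner et al. (2024) | This paper |
|---|---|---|
| Sample size | $(s^2+h)\log p$ | $\{s+h+\min(s,h)^2\}\log p$ |
| Squared prediction error | $(s^2+h)\log p/n$ | $(s\log p+h)/n$ |

Thus, up to $\sqrt s$ arbitrary factors cost only a constant, and the quadratic term never enters the error rate. At the same sample size, we recover $\mathcal M_\star$ exactly at the signal strength that is already necessary for independent covariates. The procedure uses neither $s$ nor $h$, and it never estimates the factors. It regresses on $O(h)$ selected covariates, which we call anchors.

Section 2 gives the method, and Section 3 its guarantees. Section 4 contains the lower bound, and Section 5 discusses limitations. The proofs follow in the Supplementary Material.

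## 2. The Anchored Screening Method

Split the data into two independent samples of size $n$. Only Step 5 uses the second sample. Within a sample, let $\mathbf X=(x_1,\dots,x_p)$ be the $n\times p$ design matrix. On $\mathbb R^n$, put $\langle x,x'\rangle=x^{\mathsf T}x'/n$ and $\|x\|^2=\langle x,x\rangle$. For coefficient vectors and matrices, $|\cdot|_q$ is the entrywise $\ell_q$ norm, and $\|v\|_\Sigma^2=v^{\mathsf T}\Sigma v$.

Let $P_B$ project onto the span of $\{x_j:j\in B\}$, and let $\Gamma_B$ be the Gram matrix of $\{(I-P_B)x_j:j\notin B\}$. Diagonal matrices are restricted to $B^c$ where needed, and ties are broken by fixed rules. With $\kappa\ge1$ as in Assumption A1, set
$$a_n=\sqrt{\log p/n},\qquad k=c_0/a_n,\qquad K_0=192\kappa,\qquad\gamma=(4\kappa K_0)^{-2},$$
where $c_0$ is a sufficiently small absolute constant times $(\kappa K_0)^{-2}$. The first three steps use only the covariates.

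*Step 1 (scales).* Start with $w_j=2\|x_j\|$, and write $W=\mathrm{diag}(w_j)$. Halve $w_j$ whenever some $v\in\mathbb R^p$ satisfies
$$v_j=1,\qquad|Wv|_1\le kw_j,\qquad\|\mathbf Xv\|\le w_j/(32\kappa).\tag{2.1}$$
Stop when (2.1) is infeasible for every $j$.

*Step 2 (initial anchors).* Start with $\mathcal A_0=\emptyset$. While some $j$ has $\|(I-P_{\mathcal A_0})x_j\|>8w_j$, add it to $\mathcal A_0$. After each addition, if some $l\in\mathcal A_0$ has $\|(I-P_{\mathcal A_0\setminus\{l\}})x_l\|^2\le32w_l^2$, delete one such $l$.

*Step 3 (anchors for a given set $J$).* Start with $B=J\cup\mathcal A_0$, and give every index a counter equal to zero. Solve the semidefinite program
$$\min\{\mathrm{tr}(W^{-1}\Gamma_BW^{-1}M):\ M\succeq0,\ \mathrm{tr}\,M=1,\ |M|_1\le k\},\tag{2.2}$$
with $M$ indexed by $B^c$. If the minimum is at least $\gamma$, return $\mathcal A(J)=B$. Otherwise, raise the counter of each $j\notin B$ at the rate $M_{jj}$ until some counter reaches one. Move the indices with counter one into $B$, keep all counters, and solve (2.2) again.

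Next, let $y\in\mathbb R^n$ be a working response. It can be any function of the outcomes $(V_i,\Delta_i)_{i\le n}$ in the sample. Examples are transformed follow-up times, log-rank scores, and the Kaplan–Meier-weighted responses of Fang and Xu (2020). For a noise bound $\omega>0$, by default $\omega=\|y\|$, put
$$\eta=\sqrt8\,\omega a_n,\qquad\lambda=16\eta,\qquad\theta=K_1\lambda,$$
where $K_1\ge\kappa$ is a sufficiently large constant depending only on $\kappa$. Define
$$\widehat b(B)\in\arg\min_b\Big\{\tfrac12\|y-\mathbf Xb\|^2+\lambda\sum_{j\notin B}w_j|b_j|\Big\}.\tag{2.3}$$
Our coefficient estimator is $\widehat{\boldsymbol\beta}=\widehat b(\mathcal A(\emptyset))$. Variable selection takes two more steps.

*Step 4 (screening).* On the first sample, start with $J=\emptyset$ and repeat $\lceil\log n\rceil$ times the update
$$J\leftarrow\{j:w_j|\widehat b_j(\mathcal A(J))|>\theta\}.$$
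Reset $J$ to $\emptyset$ whenever its size exceeds $k^2/2$.

*Step 5 (completion).* On the second sample, recompute the scales and tuning parameters, and compute $B=\mathcal A(J)$ for the final $J$. Start with $J'=\emptyset$ and repeat $\lceil\log n\rceil$ times the update
$$J'\leftarrow\{j\notin B:w_j|\widehat b_j(B\cup J')|>\theta\}.$$
Let $\widetilde b$ be the least squares fit on $B\cup J'$. Return
$$\widehat{\mathcal M}=\{j\in B\cup J':\ |\widetilde b_j|\,\|(I-P_{(B\cup J')\setminus\{j\}})x_j\|>\eta\}.$$

Several ingredients are borrowed. Step 1 is a variant of the smart scaling of Kelner et al. (2024), and Step 2 is a form of maximum-volume column selection (Gu and Eisenstat, 1996). Program (2.2) is the relaxation of d'Aspremont et al. (2007), and the counters follow the filtering idea of robust estimation (Diakonikolas et al., 2019). Kelner et al. (2023) left a few covariates unpenalized when $\Sigma$ is known. Steps 4 and 5 use multi-stage relaxation (Zhang, 2013) and sample splitting (Wasserman and Roeder, 2009).

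The improvement comes from two new facts. First, an $\ell_1$ budget of order $\sqrt h$ in (2.1) finds the correct scale of all but $2h$ covariates, whereas Kelner et al. (2024) use a budget of order $s$. Second, every solution of (2.2) with a small value puts half of its trace on those few covariates. Hence, (2.2) need only examine sparsity of order $\min(s,h)$.

## 3. The Sure Screening Properties

We take $p\ge n$ and $s,h\ge1$. The letter $K$ denotes a sufficiently large constant that depends only on $\kappa$ and may change between appearances. Our assumptions are as follows.

A1. Model (1.3) holds with independent $\boldsymbol F\sim N(0,I_h)$ and $\boldsymbol U\sim N(0,R)$. All $\sigma_j$ are positive, and $R$ is a correlation matrix with $\lambda_{\min}(R)\ge\kappa^{-2}$, for a known $\kappa$.

A2. Model (1.1) holds, and $(\varepsilon,C)$ is independent of $\boldsymbol X$.

A3. $n\ge K\{s+h+\min(s,h)^2\}\log p$.

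Remark 1: Assumption A1 does not restrict $\Lambda$, the ratios $\sigma_j/\sigma_l$, or $\lambda_{\max}(R)$. The sparse eigenvalues of the correlation matrix of $\boldsymbol X$ may be arbitrarily close to zero. The latent variable setting of Kelner et al. (2024) is the case $R=I$. All three simulation designs of Fang and Xu (2020) satisfy A1.

Remark 2: Assumption A2 places no condition on the tails of $\varepsilon$ or on the length of follow-up. These enter only through the decomposition
$$y=\mu\,\mathbf X\boldsymbol\beta_\star+\xi,\qquad\mu=\langle y,\mathbf X\boldsymbol\beta_\star\rangle/\|\mathbf X\boldsymbol\beta_\star\|^2.\tag{3.1}$$
This is a sample version of the proportionality result of Brillinger (1982) and Li and Duan (1989). We require $\omega\ge\|\xi\|$ throughout, which the default choice satisfies.

The first theorem concerns the covariates alone. Put $\mathcal E=\{j:w_j>K_0\sigma_j\}$ and $\Omega=\max_j\Sigma_{jj}/\sigma_j^2$.

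**Theorem 1.** *Under A1, if $n\ge Kh\log p$, the following hold with probability at least $1-Kp^{-2}$.*

*(i) $w_j\ge\sigma_j$ for every $j$, and $|\mathcal E|<2h$.*

*(ii) $|\mathcal A_0|<2h$, and $\|(I-P_{\mathcal A_0})x_j\|\le8w_j$ for every $j$.*

*(iii) For every $J$ with $|J|\le k^2/2$, the set $B=\mathcal A(J)$ has fewer than $4h$ elements outside $J\cup\mathcal A_0$, and*
$$|(Wv)_{B^c}|_2\le4\kappa K_0\|\mathbf Xv\|+k^{-1/2}|(Wv)_{B^c}|_1\quad\text{for all }v\in\mathbb R^p.\tag{3.2}$$

*Step 1 makes at most $p\log_2(4\Omega)$ halvings, and Step 2 makes at most $2h\log_2(4\Omega)$ additions. Each such call to Step 3 solves at most $4h$ programs.*

The whole method therefore solves a number of explicit convex programs that is polynomial in $n$, $p$, and $\log\Omega$, with exponents free of $s$ and $h$. This is what we mean by polynomial time. The running time of Kelner et al. (2024) also involves $\log\Omega$. None of the statistical bounds depends on $\Omega$.

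**Theorem 2.** *Under A1–A3, with probability at least $1-Kp^{-2}$,*
$$\|\widehat{\boldsymbol\beta}-\mu\boldsymbol\beta_\star\|_\Sigma^2\le K\omega^2\,\frac{s\log p+h}{n}.$$

In an uncensored AFT model with $N(0,\sigma^2)$ errors, take $y_i=\log T_i$ and $\omega=2\sigma$. Then $\omega\ge\|\xi\|$ with high probability, and $(\mu-1)^2\|\boldsymbol\beta_\star\|_\Sigma^2=O_P(\sigma^2/n)$. The prediction error is thus $O_P\{\sigma^2(s\log p+h)/n\}$. For $h\lesssim s\log p$ and $s\le\sqrt p$, this is the minimax rate for independent covariates (Raskutti, Wainwright, and Yu, 2011).

**Theorem 3.** *Under A1–A3, outside an event of probability at most $Kp^{-2}$, we have $\widehat{\mathcal M}=\mathcal M_\star$ whenever both samples satisfy*
$$|\mu|\min_{j\in\mathcal M_\star}\sigma_j|\beta_{\star j}|\ge3\theta.\tag{3.3}$$

Here $\theta$ is a constant multiple of $\omega\sqrt{\log p/n}$. For a bounded working response, (3.3) can be replaced by a population condition.

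**Corollary 1.** *Assume A1–A3, and scale $\boldsymbol\beta_\star$ so that $\|\boldsymbol\beta_\star\|_\Sigma=1$. Let $y_i=\psi(V_i,\Delta_i)$ with $|\psi|\le1$, let $\omega=1$, and put $\mu_0=E\{\psi(V,\Delta)\boldsymbol\beta_\star^{\mathsf T}\boldsymbol X\}$. If*
$$|\mu_0|\min_{j\in\mathcal M_\star}\sigma_j|\beta_{\star j}|\ge K\sqrt{\log p/n},$$
*then $P(\widehat{\mathcal M}=\mathcal M_\star)\ge1-Kp^{-2}$.*

Remark 3: Suppose that $g$ is strictly monotone in the index, in the same direction for every $\varepsilon$, and that $\psi$ is a strictly increasing function of $V$. If $P(\Delta=1)>0$, then $E(\psi\mid\boldsymbol\beta_\star^{\mathsf T}\boldsymbol X)$ is monotone and nonconstant, so $\mu_0\neq0$. The order $\sqrt{\log p/n}$ is necessary for exact selection even with independent covariates and no censoring (Wainwright, 2009).

## 4. A Lower Bound for Efficient Screening

Screening asks only for a superset of $\mathcal M_\star$, so one might hope that it escapes the quadratic term in A3. We show that it does not in the statistical query model (Feldman et al., 2017).

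**Definition 1.** *A statistical query procedure with sample parameter $n$ accesses the data distribution $P$ only through adaptively chosen functions $q$ with values in $[0,1]$. For each $q$, an oracle returns a number within $\max\{1/n,\sqrt{Pq(1-Pq)/n}\}$ of the mean $Pq$.*

We use the negative spike of Kelner et al. (2024) and Buhai, Ding, and Tiegel (2024), who studied prediction by the low-degree method. For a set $S$ of size $m\ge2$, let $v_S=\mathbf 1_S/\sqrt m$, and consider the uncensored AFT model
$$\boldsymbol X\sim N\big(0,\ I-(1-1/m)v_Sv_S^{\mathsf T}\big),\qquad\log T=\sum_{j\in S}X_j+\varepsilon,\qquad\varepsilon\sim N(0,1).\tag{4.1}$$
On $S$, the covariance equals $I/m+(1-1/m)(I-v_Sv_S^{\mathsf T})$. Hence A1 holds with $m-1$ factors and $R=I$. The index has variance one, and $\sigma_j^2\beta_{\star j}^2=1/m$ on $S$. The signal condition of Corollary 1 is therefore met once $n\gtrsim m\log p$.

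**Theorem 4.** *Let $p\ge m^4$, and let $S$ be uniform among the sets of size $m$. Consider any statistical query procedure with sample parameter $n$ that makes at most $Q$ queries and returns a set $\widehat{\mathcal M}$ of size at most $d\le p$. Under (4.1), there is an oracle for which*
$$P(S\subset\widehat{\mathcal M})\le(d/p)^m+12\,Qn\sqrt m\;p^{-m/(6\sqrt n)}.$$

Take $m=\min(s,h)$. If $n=o(m^2)$, polynomially many queries cannot give sure screening even with $d=p/2$. A sample size of order $s$ is necessary for exact selection by any method (Wainwright, 2009). For $h\le s^2$, these two lower bounds match A3 up to its factor $\log p$.

## 5. Discussion

Under A1 and A2, the computational cost of hidden factors is an additive sample-size requirement. Once it is met, exact selection needs no stronger signal than it does for independent covariates, provided that effects are measured on the idiosyncratic scale.

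The results have limits. They use Gaussian covariates and censoring that is independent of the covariates. They do not cover the second setting of Kelner et al. (2024), which concerns outlying eigenvalues. Theorem 4 applies to statistical queries, and so is evidence rather than proof for general polynomial-time algorithms. We do not know whether the term $h$ in A3 is necessary when $h>s^2$. Finally, the constants are conservative, and we report no numerical study.

## Supplementary Material

Write $S=\mathcal M_\star$ and $b^\star=\mu\boldsymbol\beta_\star$. Let $\mathbf F$ and $\mathbf U=(u_1,\dots,u_p)$ be the sample matrices of $\boldsymbol F$ and $\boldsymbol U$. The condition of Theorem 1 gives $k^2\ge16h$. Assumption A3 gives
$$k^2\ge20(s+h),\qquad k\ge512\min(s,h).\tag{S.1}$$

### S1. Two lemmas on the design

**Lemma S1.** *Under the conditions of Theorem 1, the following hold with probability at least $1-Kp^{-2}$.*

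*(a) $|Dv|_2/\kappa\le\|v\|_\Sigma\le8\|\mathbf Xv\|+104a_n|Dv|_1$ for all $v$.*

*(b) $\|u_j\|\le2$ and $\Sigma_{jj}/4\le\|x_j\|^2\le4\Sigma_{jj}$ for all $j$.*

*(c) For all $B$ with $|B|\le k^2$, and all $M\succeq0$ indexed by $B^c$ with $|M|_1\le2K_0^2k\,\mathrm{tr}\,M$,*
$$\mathrm{tr}(D^{-1}\Gamma_BD^{-1}M)\ge\mathrm{tr}\,M/(8\kappa^2).$$

*Proof.* (a) The first inequality follows from A1. For the second, we use Theorem 1 of Raskutti, Wainwright, and Yu (2010). If $\mathbf Z$ has $n$ independent $N(0,\Sigma')$ rows of dimension $p'$ with unit variances, then, with probability at least $1-c'e^{-cn}$ for absolute constants $c,c'>0$,
$$\|\mathbf Zt\|\ge\tfrac14\|t\|_{\Sigma'}-9\sqrt{\log p'/n}\,|t|_1\quad\text{for all }t.$$
Take $\mathbf Z=(\mathbf F,\mathbf U)$ and $t=(\Lambda^{\mathsf T}v,Dv)$. Then $p'\le p^2$, $\|t\|_{\Sigma'}=\|v\|_\Sigma$, and $|\Lambda^{\mathsf T}v|_1\le\sqrt h\|v\|_\Sigma$. Because $13a_n\sqrt h\le1/8$, we obtain $\|\mathbf Xv\|\ge\|v\|_\Sigma/8-13a_n|Dv|_1$.

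(b) This follows from chi-squared tail bounds and a union bound.

(c) Fix $B$. Let $\Pi$ project onto the orthogonal complement of the columns of $(\mathbf F,\mathbf U_B)$. Its rank is $n'=n-h-|B|\ge n/2$. Those columns span a space that contains every $x_j$ with $j\in B$, and $\Pi x_j=\sigma_j\Pi u_j$. Therefore,
$$D^{-1}\Gamma_BD^{-1}\succeq\mathbf U_{B^c}^{\mathsf T}\Pi\mathbf U_{B^c}/n.$$
Let $R_B=\mathrm{Cov}(\boldsymbol U_{B^c}\mid\boldsymbol U_B)$. It satisfies $R_B\succeq\kappa^{-2}I$, and its diagonal entries are at most one. Given $(\mathbf F,\mathbf U_B)$, the matrix $\mathbf U_{B^c}^{\mathsf T}\Pi\mathbf U_{B^c}$ has the law of $R_B^{1/2}\mathbf G^{\mathsf T}\mathbf GR_B^{1/2}$, where $\mathbf G$ has $n'$ rows of independent standard normal entries. Using the Frobenius norm $|\cdot|_2$, define
$$f(\mathbf G)=\inf\big\{|\mathbf GR_B^{1/2}M^{1/2}|_2/\sqrt{n'}:\ M\succeq0,\ \mathrm{tr}(R_BM)=1,\ |M|_1\le2\kappa^2K_0^2k\big\}.$$

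By Bernstein's inequality, with probability at least $3/4$, all entries of $R_B^{1/2}\mathbf G^{\mathsf T}\mathbf GR_B^{1/2}/n'-R_B$ are bounded by an absolute constant times $a_n$. On that event, $f\ge3/4$ by the choice of $c_0$. Thus, the median of $f$ is at least $3/4$.

Since $|R_B^{1/2}M^{1/2}|_2=1$, the function $f$ is $1/\sqrt{n'}$-Lipschitz. Gaussian concentration gives $P(f<1/2)\le e^{-n/64}$. There are at most $p^{2k^2}=e^{2c_0^2n}$ sets $B$, so $f\ge1/2$ for all of them with probability at least $1-e^{-n/128}$.

Any nonzero $M$ as in (c), divided by $\mathrm{tr}(R_BM)\ge\kappa^{-2}\mathrm{tr}\,M$, is feasible in the definition of $f$. Hence, the trace in (c) is at least $(n'/n)\,\mathrm{tr}(R_BM)/4\ge\mathrm{tr}\,M/(8\kappa^2)$. ∎

**Lemma S2.** *Suppose that $t_1,\dots,t_{2h}\in\mathbb R^n$ each lie within distance $a>0$ of one subspace of dimension at most $h$. Then there are $l$ and $c\in\mathbb R^{2h}$ with $c_l=1$, $|c|_2^2\le8$, and $\|\sum_ic_it_i\|^2\le8a^2$.*

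*Proof.* Write $t_i=f_i+r_i$, with $f_i$ in the subspace and $\|r_i\|\le a$. Let $\Pi$ project $\mathbb R^{2h}$ onto $\{c:\sum_ic_if_i=0\}$, and let $\pi_l$ be its $l$th column. Since $\mathrm{tr}\,\Pi\ge h$, the Cauchy–Schwarz inequality gives $\sum_l\Pi_{ll}^2\ge h/2$. Multiplication by a projection does not increase the Frobenius norm, so
$$\sum_l\Big\{|\pi_l|_2^2+a^{-2}\Big\|\sum_i\Pi_{il}r_i\Big\|^2\Big\}\le4h\le8\sum_l\Pi_{ll}^2.$$
Terms with $\Pi_{ll}=0$ vanish on both sides. Hence, for some $l$ with $\Pi_{ll}>0$, the term in braces is at most $8\Pi_{ll}^2$. Take $c=\pi_l/\Pi_{ll}$. ∎

### S2. Proof of Theorem 1

We work on the event of Lemma S1. The vector $x_j/w_j$ lies within $2\sigma_j/w_j$ of the column space of $\mathbf F$.

(i) Initially, $w_j\ge\sigma_j$ for all $j$, by Lemma S1(b). If this holds before a halving, then Lemma S1(a) and (2.1) give
$$\sigma_j\le|Dv|_2\le(1/4+104\kappa c_0)w_j\le w_j/2.$$
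It therefore holds afterward. In particular, each $w_j$ is halved at most $\log_2(4\sqrt\Omega)$ times.

Suppose that $|\mathcal E|\ge2h$ at termination. Apply Lemma S2, with $a=2/K_0$, to $2h$ of the vectors $x_i/w_i$ with $i\in\mathcal E$. Set $v_i=w_lc_i/w_i$ on these indices, and $v_i=0$ elsewhere. Then
$$v_l=1,\qquad|Wv|_1\le4\sqrt h\,w_l\le kw_l,\qquad\|\mathbf Xv\|\le6w_l/K_0=w_l/(32\kappa).$$
Thus, (2.1) is feasible, which is a contradiction.

(ii) If an addition brings $|\mathcal A_0|$ to $2h$, Lemma S2 with $a=2$ shows that a deletion follows. So $|\mathcal A_0|<2h$ after every pass.

Consider the Gram determinant of $\{x_j/w_j:j\in\mathcal A_0\}$, which starts at one. An addition multiplies it by more than $64$, and a deletion divides it by at most $32$. Each pass therefore at least doubles it. By Hadamard's inequality, it never exceeds $(4\Omega)^{2h}$. This bounds the number of passes, and the stopping rule gives the stated inequality.

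(iii) Suppose that $|B|\le k^2$ and that the minimizer $M$ of (2.2) has value below $\gamma$. We claim that
$$\sum_{j\in\mathcal E\setminus B}M_{jj}\ge1/2.\tag{S.2}$$
Otherwise, $M'=DW^{-1}MW^{-1}D$ has $\mathrm{tr}\,M'>1/(2K_0^2)$, and $|M'|_1\le k$ by (i). Lemma S1(c) then shows that the value, which equals $\mathrm{tr}(D^{-1}\Gamma_BD^{-1}M')$, exceeds $1/(16\kappa^2K_0^2)=\gamma$. This proves (S.2).

As long as (S.2) holds, the sum of all counters is at most twice their sum over $\mathcal E$, and so is less than $4h$. Every added index has counter one. Thus, fewer than $4h$ indices have been added, and $|B|<k^2/2+6h\le k^2$. By induction, (S.2) holds at every update. Each update adds an index, so at most $4h$ programs are solved.

At termination, let $z=(Wv)_{B^c}\ne0$. If $|z|_1^2>k|z|_2^2$, then (3.2) is immediate. Otherwise, $zz^{\mathsf T}/|z|_2^2$ is feasible in (2.2), and
$$\gamma|z|_2^2\le\|(I-P_B)\mathbf Xv\|^2\le\|\mathbf Xv\|^2.$$
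This also gives (3.2). ∎

### S3. Proof of Theorem 2

From now on, we work on the event of Lemma S1. Inequality (3.2) is useful only at sparsity of order $k$. The next lemma extends it to sets of size up to $k^2$, provided that few of their elements lie in $\mathcal E$.

**Lemma S3.** *Let $|G|\le k^2$ and $O=G^c$. For all $v$, with $z=Wv$,*
$$|Dv|_2/\kappa\le\|v\|_\Sigma\le16\|\mathbf Xv\|+208a_n|z_O|_1.\tag{S.3}$$
*Suppose further that $B\subset G$ satisfies (3.2), that $G\setminus B\subset L\subset G$, that $L\cap\mathcal E\cap B=\emptyset$, and that $|L\cap\mathcal E|\le k/256$. Then*
$$|z_L|_1\le22\kappa K_0\sqrt{|L|}\,\|\mathbf Xv\|+|z_O|_1/6.\tag{S.4}$$

*Proof.* We have $|Dv|_1\le\kappa k\|v\|_\Sigma+|z_O|_1$. Insert this in Lemma S1(a), and use $104\kappa c_0\le1/2$, to obtain (S.3).

Outside $\mathcal E$, we have $w_j\le K_0\sigma_j$. Using (S.3) and $208\kappa K_0c_0\le1/16$,
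$$|z_{L\setminus\mathcal E}|_1\le K_0\sqrt{|L|}\,|Dv|_2\le16\kappa K_0\sqrt{|L|}\,\|\mathbf Xv\|+|z_O|_1/16.$$
Since $L\cap\mathcal E\subset B^c\subset L\cup O$, inequality (3.2) gives
$$|z_{L\cap\mathcal E}|_1\le\sqrt{|L\cap\mathcal E|}\,|z_{B^c}|_2\le4\kappa K_0\sqrt{|L|}\,\|\mathbf Xv\|+(|z_L|_1+|z_O|_1)/16.$$
Adding the two bounds and rearranging proves (S.4). ∎

**Lemma S4.** *Let $H$ be an index set determined by $\mathbf X^{\mathsf T}\mathbf X$, the model parameters, and data independent of the present sample. Put $\widetilde x_j=(I-P_{H\setminus\{j\}})x_j$. Outside an event of probability at most $3p^{-2}$,*
$$|\langle\xi,\widetilde x_j\rangle|\le\eta\|\widetilde x_j\|\ \text{ for all }j,\qquad\|P_H\xi\|^2\le K\omega^2(|H|+\log p)/n.$$

*Proof.* It suffices to treat $\omega=\|\xi\|$. Let $\zeta=\mathbf X\boldsymbol\beta_\star$. Gaussian regression gives $\mathbf X=\zeta q^{\mathsf T}+\mathbf Z$ for a fixed vector $q$, where $\mathbf Z$ has independent, identically distributed, centered Gaussian rows. By A2, $\mathbf Z$ is independent of $(\zeta,y)$.

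Let $\mathbf O$ be uniformly distributed over the orthogonal matrices that fix $\zeta$. Then $(\mathbf O\mathbf X,y)$ has the same law as $(\mathbf X,y)$. It also has the same inner products as $(\mathbf X,\mu\zeta+\mathbf O^{\mathsf T}\xi)$. The event in question depends only on these inner products. We may therefore assume that, given $\mathbf X$, $H$, and $\|\xi\|$, the vector $\xi$ is uniform on a sphere in $\zeta^\perp$.

The spherical cap bound shows that each of the first $p$ inequalities fails with probability at most $2\exp\{-4(n-1)\log p/n\}\le2p^{-3}$. The conditional mean of $\|P_H\xi\|^2$ is at most $\|\xi\|^2|H|/(n-1)$. Concentration of Lipschitz functions on the sphere gives the last inequality, with failure probability at most $p^{-2}$. ∎

We also record the optimality condition of (2.3). Let $b$ be supported on a set $H$, and put $v=\widehat b(B)-b$, $z=Wv$, and $O=(B\cup H)^c$. The subgradient inequality for the penalty gives
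$$\|\mathbf Xv\|^2\le\langle y-\mathbf Xb,\mathbf Xv\rangle+\lambda|z_{H\setminus B}|_1-\lambda|z_O|_1.\tag{S.5}$$

To prove the theorem, take $B=\mathcal A(\emptyset)$, so that $|B|<6h$. Apply Lemma S4 to $B$. Together with Theorem 1(ii), it gives, for all $v$,
$$\langle\xi,\mathbf Xv\rangle=\langle P_B\xi,\mathbf Xv\rangle+\sum_{j\notin B}v_j\langle\xi,\widetilde x_j\rangle\le\|P_B\xi\|\|\mathbf Xv\|+\tfrac\lambda2|z_{B^c}|_1.$$
Now use (S.5) with $b=b^\star$ and $H=S$. With $L=S\setminus B$, we obtain
$$\|\mathbf Xv\|^2+\tfrac\lambda2|z_O|_1\le\|P_B\xi\|\|\mathbf Xv\|+\tfrac{3\lambda}2|z_L|_1.$$
By (S.1), $|L\cap\mathcal E|\le2\min(s,h)\le k/256$, and Lemma S3 applies with $G=B\cup S$. Hence,
$$\|\mathbf Xv\|^2+\tfrac\lambda4|z_O|_1\le a\|\mathbf Xv\|,\qquad a=\|P_B\xi\|+33\kappa K_0\lambda\sqrt s.$$
It follows that $\|\mathbf Xv\|\le a$ and $|z_O|_1\le4a^2/\lambda$. Lemma S4 gives $a^2\le K\omega^2(s\log p+h)/n$, so $a_na/\lambda\le K$. Then (S.3) yields $\|v\|_\Sigma\le Ka$. ∎

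### S4. Proofs of Theorem 3 and Corollary 1

*An oracle fit.* Let $H\supset S\cup\mathcal A_0$ be a set as in Lemma S4, with $|H|\le k^2$. Let $b^\circ$ be the least squares fit on $H$. For $j\in H$, we have $b^\circ_j-b^\star_j=\langle\xi,\widetilde x_j\rangle/\|\widetilde x_j\|^2$. Lemma S4, and (S.3) with $G=H$, give
$$\|\widetilde x_j\|\,|b_j^\circ-b_j^\star|\le\eta,\qquad\|\widetilde x_j\|\ge\sigma_j/(16\kappa).\tag{S.6}$$
Thus, $\sigma_j|b_j^\circ-b_j^\star|\le\kappa\lambda\le\theta$. By (3.3),
$$w_j|b^\circ_j|\ge\sigma_j|b_j^\circ|\ge2\theta\quad\text{for }j\in S.\tag{S.7}$$

The residual $y-\mathbf Xb^\circ$ is orthogonal to $x_j$ for $j\in H$. For $j\notin H$, its inner product with $x_j$ equals $\langle\xi,\widetilde x_j\rangle$, which is at most $\lambda w_j/2$ in absolute value. Therefore, (S.5) gives, simultaneously for all sets $B'$,
$$\|\mathbf Xv\|^2+\tfrac\lambda2|z_O|_1\le\lambda|z_L|_1,\tag{S.8}$$
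where $v=\widehat b(B')-b^\circ$, $z=Wv$, $O=(B'\cup H)^c$, and $L$ is the symmetric difference $B'\triangle H$.

*Analysis of Step 4.* We show that the final $J$ satisfies
$$|S\setminus J|\le\min(s,h).\tag{S.9}$$
This is trivial if $s\le h$, so assume $h<s$. Take $H=S\cup\mathcal E\cup\mathcal A_0$, computed on the first sample, and put
$$e(J)=|S\setminus J|+|J\setminus H|.$$
Suppose that $e(J)\le s$, as holds initially, and let $B'=\mathcal A(J)$. By Theorem 1, $|L|\le e(J)+6h$. The set $G=B'\cup H$ has size at most $2s+10h\le k^2$. Since $\mathcal E\subset H$, the set $L\cap\mathcal E$ is disjoint from $B'$, and its size is less than $2h\le k/256$.

Lemma S3 therefore applies. With (S.8), it gives
$$\|\mathbf Xv\|^2+\tfrac\lambda3|z_O|_1\le22\kappa K_0\lambda\sqrt{|L|}\,\|\mathbf Xv\|.$$
Hence, $\|\mathbf Xv\|\le K\lambda\sqrt{|L|}$ and $|z_O|_1\le K\lambda|L|$. Since $a_n\sqrt{|L|}\le1$, (S.3) yields
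$$|Dv|_2^2\le K_2\lambda^2\{e(J)+6h\},$$
where $K_2$ depends only on $\kappa$ and not on $K_1$.

Let $J^+$ be the updated set. If $j\in S\setminus J^+$, then $\sigma_j|\widehat b_j|\le\theta$, so $\sigma_j|v_j|\ge\theta$ by (S.7). If $j\in J^+\setminus H$, then $b_j^\circ=0$ and $j\notin\mathcal E$, so $\sigma_j|v_j|\ge\theta/K_0$. For $K_1^2\ge7K_0^2K_2$, we conclude that
$$e(J^+)\le\{e(J)+6h\}/7.$$
In particular, $e(J^+)\le s$ and $|J^+|\le2s+4h\le k^2/2$, so no reset occurs. After $r$ updates, $e(J)\le h+7^{-r}s$. Since $e(J)$ is an integer, (S.9) follows.

*Analysis of Step 5.* Condition on the first sample, and work with the second. Take $H=S\cup B$, where $B=\mathcal A(J)$. Its size is at most $s+k^2/2+6h\le k^2$. It does not depend on the outcomes in the second sample, so (S.6)–(S.8) apply.

Put $m=|S\setminus B|$. By (S.1) and (S.9), $m\le k/64$. For $B'=B\cup J'$, we have $L=J'\triangle(S\setminus B)$. Suppose that $|L|\le m$, as holds initially. By (S.8), $|z_O|_1\le2|z_L|_1$. The set $B^c\setminus O$ has at most $2m$ elements, so
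$$|z_{B^c}|_1\le(\sqrt2+2)\sqrt m\,|z_{B^c}|_2\le\tfrac12\sqrt k\,|z_{B^c}|_2.$$
Inequality (3.2) now gives $|z_{B^c}|_2\le8\kappa K_0\|\mathbf Xv\|$. By (S.8), $\|\mathbf Xv\|^2\le\lambda\sqrt{|L|}\,|z_{B^c}|_2$. Combining these,
$$|z_{B^c}|_2\le64\kappa^2K_0^2\lambda\sqrt{|L|}.$$

By (S.7) and the definition of the update, every index in the updated $L$ has $|z_j|\ge\theta$. For $K_1$ large enough, each update therefore divides $|L|$ by at least seven. At the end, $L=\emptyset$. Thus, $B\cup J'=H$ and $\widetilde b=b^\circ$.

Finally, apply (S.6). An inactive $j\in H$ has $\|\widetilde x_j\||b_j^\circ|\le\eta$, and is dropped. An active $j$ has
$$\|\widetilde x_j\||b_j^\circ|\ge3\theta/(16\kappa)-\eta\ge2\eta,$$
and is kept. We have used Lemmas S1 and S4 once for each sample, so the total failure probability is at most $Kp^{-2}$. ∎

*Proof of Corollary 1.* By A1, $\sigma_j|\beta_{\star j}|\le\kappa\|\boldsymbol\beta_\star\|_\Sigma=\kappa$. The hypothesis thus makes $|\mu_0|$ at least a large multiple of $a_n$. The variable $\psi(V,\Delta)\boldsymbol\beta_\star^{\mathsf T}\boldsymbol X$ is sub-Gaussian with an absolute constant. Hence, with probability at least $1-Kp^{-2}$, both samples satisfy $|\langle y,\mathbf X\boldsymbol\beta_\star\rangle|\ge|\mu_0|/2$ and $\|\mathbf X\boldsymbol\beta_\star\|^2\le2$. Then $|\mu|\ge|\mu_0|/4$, and (3.3) holds. ∎

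### S5. Proof of Theorem 4

We use the average-correlation method of Feldman et al. (2017). Put $\delta=1/m$ and $a=\sqrt{\delta/2}$. Under (4.1), the law of $(\boldsymbol X,\log T/\sqrt2)$ is $P_S=N(0,I+E_S)$, where
$$E_S=Z_SAZ_S^{\mathsf T},\qquad Z_S=\begin{pmatrix}v_S&0\\0&1\end{pmatrix},\qquad A=\begin{pmatrix}\delta-1&a\\a&0\end{pmatrix}.$$
Both $I+A$ and $I-A$ are positive definite. Let $P_0=N(0,I)$ and $\ell_S=dP_S/dP_0$. Gaussian integration gives
$$\chi(S,S'):=P_0\{(\ell_S-1)(\ell_{S'}-1)\}=\det(I-E_SE_{S'})^{-1/2}-1.$$

Let $\rho=|S\cap S'|/m$ and $N=Z_S^{\mathsf T}Z_{S'}=\mathrm{diag}(\rho,1)$. The determinant equals
$$\det(I-AN)\det(I+AN)=\{1+(1-3\delta/2)\rho\}\{1-(1-\delta/2)\rho\}.$$
It is at least $\delta/2$. It is also at least $1-\delta\rho-\rho^2\ge1-2\rho^2$, because $\rho$ is a multiple of $\delta$. Thus, $\chi\le\sqrt{2m}$ always, and $\chi\le2\rho^2$ when $\rho\le1/2$.

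For fixed $S$, uniform $S'$, and an integer $t\ge1$, we have $P(|S\cap S'|\ge t)\le(m^2/p)^t\le p^{-t/2}$. Split the pairs according to whether $\rho\le(8n)^{-1/2}$. For any family containing a fraction $\pi>0$ of all sets of size $m$, the average $\bar\chi$ of $\chi$ over its ordered pairs satisfies
$$\bar\chi\le\frac1{4n}+\frac{\sqrt{2m}}{\pi}\,p^{-m/(6\sqrt n)}.\tag{S.10}$$

Fix a query $q$, and suppose that $P_0q$ is not a valid answer under $P_S$. Then $t_S=|P_Sq-P_0q|$ exceeds both $1/n$ and $\sqrt{P_Sq(1-P_Sq)/n}$. Therefore,
$$\mathrm{Var}_0(q)\le P_0q(1-P_0q)\le P_Sq(1-P_Sq)+t_S\le2nt_S^2.$$
Here $\mathrm{Var}_0(q)>0$, since otherwise $t_S=0$.

Consider the family of such $S$ for which $P_Sq-P_0q$ has a given sign. Average the identity $P_Sq-P_0q=P_0\{(q-P_0q)(\ell_S-1)\}$ over this family. The Cauchy–Schwarz inequality gives $\bar\chi\ge1/(2n)$. By (S.10), the two signs together account for a fraction of at most $12n\sqrt m\,p^{-m/(6\sqrt n)}$ of all sets.

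Let the oracle answer $P_0q$ whenever that is valid, and $P_Sq$ otherwise. Fix the random seed of the procedure, and run it with the answers $P_0q$. This determines at most $Q$ queries and one output, none of which depends on $S$. The actual run coincides with this run, except for a fraction of at most $12Qn\sqrt m\,p^{-m/(6\sqrt n)}$ of the sets. A fixed output of size at most $d$ contains $S$ with probability at most $(d/p)^m$. Averaging over the seed completes the proof. ∎
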